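# Optimal Equivariant Prediction from Partly Labeled Gaussian Pairs in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

A second measurement of each training unit can improve prediction from a single measurement. We determine how well this can be done by *equivariant* procedures, whose predictions do not depend on the linear coordinates of the features. The data are $N$ exchangeable Gaussian pairs in dimension $p$, of which $n$ are labeled. The three sizes grow proportionally, with $p/N$ bounded away from 2 from below. The covariances are arbitrary, provided the canonical correlations stay away from $\pm1$ and the response noise stays away from zero. We derive the exact limit of the smallest equivariant risk, allowing procedures that are nonlinear, computationally unbounded and tailored to the distribution. One tuning-free procedure attains this risk uniformly: it regresses the response on a few directions built from the sample moments. The limit obeys an exchange law. Leaving pairs unlabeled costs exactly as much as labeling all of them with a larger noise variance, which solves one scalar equation.

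## 1 Introduction

Positive pairs can enter a regression in many ways. One can keep the leading canonical or PCA++ components (Wu et al., 2025), penalize coefficients according to canonical correlation (Kakade & Foster, 2007), or penalize disagreement between the two predictions (Yang et al., 2023). Contrastive principal component regression (C-PCR; Anonymous, 2026) selects components using pairs and responses together. Its authors compute its limiting risk in a model with finitely many factors and show that it can improve on either source of information alone.

Such comparisons leave open how much the pairs are worth, because another construction might always do better. They also leave open whether a small representation suffices when shared and view-specific variation occupy many directions. We answer both questions for Gaussian pairs and for procedures that use no preferred metric on the features. This class is natural when the view noise has an unknown covariance. It contains the methods above when their Euclidean ridge penalties are zero, with any rank and any validation-based tuning.

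**Contributions.** We introduce contrastive Krylov regression, which builds its directions by applying two sample matrices repeatedly to one response direction. For Gaussian pairs in the proportional regime of Section 2, we prove that no equivariant procedure has smaller limiting risk at any distribution, and we compute that risk. A representation whose dimension does not grow with $p$ reaches any prescribed accuracy. When the signal is spread over many directions, we also show that equivariant label-free representations of dimension $o(p)$ predict nothing. The main tool is an integration-by-parts identity for rotations among sample canonical directions with nearly equal correlations. It holds against arbitrary equivariant competitors.

### 1.1 Related work

The closest result is that of Dicker (2013). For one fully labeled Gaussian view, he shows that a James–Stein multiple of least squares is asymptotically optimal among equivariant linear rules. With one view, symmetry essentially reduces the problem to choosing that multiple. With pairs, a rule may depend arbitrarily on all sample canonical correlations and response associations, and no such reduction is available. Competing with the best symmetric rule at each parameter goes back to compound decision theory (Robbins, 1951; Greenshtein & Ritov, 2009).

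For a single view, recent work computes or optimizes the risk of spectral filters (Green & Romanov, 2025; Lecoiu et al., 2026; Stark et al., 2026), including by Krylov approximation (Lu et al., 2026). Krylov spaces are also the basis of partial least squares (Helland, 1988). Our lower bound assumes no spectral form, and with unlabeled pairs a single filter can be strictly suboptimal.

Several ingredients are borrowed. Equation (5) is a deterministic equivalent of the type in Couillet et al. (2011), and the kernel (8) is a generalized cross-validation identity (Craven & Wahba, 1979). The label imputation in Section C is a linear form of orthogonal message passing, analyzed by the usual conditioning argument (Ma & Ping, 2017; Rangan et al., 2019). Its scalar equation parallels the equivalence of sketching and ridge regularization (LeJeune et al., 2024). Integration by parts on matrix groups is standard in random matrix theory (Collins et al., 2009).

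**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for operator and Hilbert space norms, and $\|\cdot\|_F$ for the Frobenius norm. The Cauchy transform of a measure $\nu$ is $\mathcal C[\nu](z)=\int\nu(d\lambda)/(\lambda-z)$.

## 2 Problem setup

We observe independent pairs $(x_i,x_i^+)\in\mathbb R^p\times\mathbb R^p$ for $i\le N$, and scalar responses $y_i$ for $i\le n$. Call these data $\mathcal D$. Put $\Sigma_{\rm tot}=\mathbb E[xx^{\rm T}]$ and $\Sigma_{\rm ct}=\mathbb E[xx^{+\rm T}]$.

**Assumption 2.1 (Exchangeable Gaussian pairs)** The vector $(x,x^+,y)$ is centered Gaussian and has the same law as $(x^+,x,y)$. The matrix $\Sigma_{\rm tot}$ is invertible and $\operatorname{Var}y=1$. For a fixed $\varepsilon>0$:

(i) the eigenvalues of $\Sigma_{\rm tot}^{-1}\Sigma_{\rm ct}$ lie in $[-1+\varepsilon,1-\varepsilon]$;

(ii) $\sigma^2:=\operatorname{Var}(y\mid x,x^+)\ge\varepsilon$;

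(iii) $\varepsilon N\le p\le(2-\varepsilon)N$ and $\varepsilon N\le n\le N$.

The condition number of $\Sigma_{\rm tot}$ is unrestricted. The Gaussian paired-factor model of Anonymous (2026) satisfies (i) with any number of shared factors of bounded strength and any number of backgrounds of any strength.

**Averages and differences.** Let $s=(x+x^+)/2$ and $d=(x-x^+)/2$, with covariances $A$ and $B$. Exchangeability makes $d$ independent of $(s,y)$. Hence

$$x=s+d,\qquad \Sigma_{\rm tot}=A+B,\qquad \Sigma_{\rm ct}=A-B,\qquad y=w^{\rm T}s+\sigma\xi, \tag{1}$$

for some $w\in\mathbb R^p$ and an independent standard normal $\xi$.

**Assumption 2.2 (Limiting parameters)** As $N\to\infty$, $p/N\to\gamma$, $n/N\to\varphi$, and $\sigma^2$ converges to a limit denoted by the same symbol. In coordinates with $\Sigma_{\rm tot}=I$, the eigenpairs $(a_j,u_j)$ of $A$ satisfy, weakly,

$$p^{-1}\sum_j\delta_{a_j}\to H,\qquad \sum_j(u_j^{\rm T}w)^2\delta_{a_j}\to H_w .$$

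Every sequence obeying Assumption 2.1 has a subsequence obeying Assumption 2.2.

**Prediction target.** A procedure is a measurable function $f(\mathcal D;x)$. Its risk on an independent unit is

$$\mathcal R(f)=\mathbb E\{y_{\rm te}-f(\mathcal D;x_{\rm te})\}^2 .$$

It is *equivariant* if its value is unchanged when one invertible matrix is applied to all training views and to $x$. Our benchmark is

$$\mathcal R_{\rm eq}=\inf\{\mathcal R(f): f\text{ equivariant}\}. \tag{2}$$

The infimum is taken separately at each distribution, and $f$ need not be linear in $x$.

An upper bound on $p$ is unavoidable. If $p>2N$, then almost surely some invertible map fixes every training view and negates $x_{\rm te}$. Every equivariant predictor is then even in $x_{\rm te}$, so $\mathcal R_{\rm eq}=1$.

**Moments.** We use

$$\widehat\Sigma_{\rm tot}=\frac1N\sum_{i\le N}(s_is_i^{\rm T}+d_id_i^{\rm T}),\qquad \widehat\Sigma_{\rm ct}=\frac1N\sum_{i\le N}(s_is_i^{\rm T}-d_id_i^{\rm T}),$$

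$$\widehat\Sigma_{\rm lab}=\frac1N\sum_{i\le n}s_is_i^{\rm T},\qquad \widehat b=\frac1N\sum_{i\le n}s_iy_i .$$

## 3 Contrastive Krylov regression

### 3.1 The procedure

Fix a depth $J$. Set aside $n_0=\lceil\sqrt N\rceil$ labeled units and compute the moments from the others.

(i) *Component construction.* Put

$$\widehat\beta_0=\widehat\Sigma_{\rm tot}^{-1}\widehat b,\qquad \widehat H_1=\widehat\Sigma_{\rm tot}^{-1}\widehat\Sigma_{\rm ct},\qquad \widehat H_2=\widehat\Sigma_{\rm tot}^{-1}\widehat\Sigma_{\rm lab},$$

and let $\widehat U$ be a basis of

$$\mathcal U_J=\operatorname{span}\{\widehat H_{i_1}\cdots\widehat H_{i_k}\widehat\beta_0:\ 0\le k<J,\ i_l\in\{1,2\}\}. \tag{3}$$

(ii) *Coefficient fitting.* On the reserved units, regress $y_i$ on $\widehat U^{\rm T}x_i$ by least squares. Call the resulting predictor $\widehat f_J$.

This procedure is equivariant and uses fewer than $2^J$ components. With $J=\lceil\frac14\log_2N\rceil$ it needs no tuning and runs in polynomial time. When all units are labeled, $\widehat H_2=(I+\widehat H_1)/2$, so $\dim\mathcal U_J\le J$.

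### 3.2 Why both ingredients matter

The responses enter (3) through $\widehat\beta_0$, and the labeled design enters through $\widehat H_2$. Neither can be dropped in general.

For a subspace $\mathcal U$, let $\mathcal R(\mathcal U)$ be the smallest test risk of $x\mapsto x^{\rm T}\beta$ over $\beta\in\mathcal U$. A *label-free equivariant subspace* is a subspace computed from the pairs alone that is mapped to $g^{-\rm T}\mathcal U$ when an invertible $g$ is applied to all views.

**Proposition 3.1 (Spread signals)** Under Assumptions 2.1 and 2.2, suppose that $\sigma^2<1$ and that $H_w$ has a bounded density with respect to $H$.

(i) Every label-free equivariant subspace of dimension $o(p)$ has $\mathcal R(\mathcal U)\to1$ in probability, whereas $\lim\mathcal R_{\rm eq}<1$.

(ii) If also $\gamma<1$ and $\varphi<1$, there is $\Delta>0$ such that, for every fixed continuous $g$, the conditional risk of the coefficient $g(\widehat H_1)\widehat\beta_0$ exceeds $\mathcal R_{\rm eq}+\Delta$ with probability tending to one.

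## 4 High-dimensional prediction theory

Section 4.1 defines a function $\mathcal R_\infty(\tau)$ and a number $\tau_*$ from $(\gamma,\varphi,\sigma^2,H,H_w)$. The function is the best limiting risk of a filter $g(\widehat H_1)\widehat\beta_0$ when *all* $N$ training units are labeled with noise variance $\tau$, the test distribution being unchanged.

**Theorem 4.1 (Optimal equivariant risk)** Under Assumptions 2.1 and 2.2, let $J\to\infty$ with $2^J=o(\sqrt N)$. Then

$$\lim\mathcal R_{\rm eq}=\lim\mathcal R(\widehat f_J)=\mathcal R_\infty(\tau_*). \tag{4}$$

**Corollary 4.2 (Uniform adaptation)** Let suprema range over all $p$, $n$ and distributions satisfying Assumption 2.1 for given $N$ and $\varepsilon$. For $J$ as in Theorem 4.1,

$$\sup\{\mathcal R(\widehat f_J)-\mathcal R_{\rm eq}\}\to0 .$$

Moreover, for each $\eta>0$ there is a fixed depth $J$, depending only on $\eta$ and $\varepsilon$, for which the upper limit of this supremum is at most $\eta$.

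Thus an equivariant procedure gains nothing in the limit from knowing the canonical correlations, knowing how the signal aligns with them, or using nonlinear predictors.

The proof also explains $\tau_*$. From the $n$ observed responses one can construct surrogate responses for all $N$ units that behave as $w^{\rm T}s_i$ plus independent noise of variance $\tau_*$. The theorem says that filtering these surrogates in the PCA++ basis is optimal. The variance satisfies

$$\sigma^2/\varphi\le\tau_*\le\tau_0:=\sigma^2+(1-\varphi)/\varphi .$$

The upper end is what one gets by replacing missing responses with zero and rescaling.

When $n=N$, we have $\tau_*=\sigma^2$. The formula below then approaches the optimum by linear combinations of the consistency-regularized fits $\{\widehat\Sigma_{\rm tot}+c(\widehat\Sigma_{\rm tot}-\widehat\Sigma_{\rm ct})\}^{-1}\widehat b$, $c>0$. The exterior directions of C-PCR without ridge penalties have this form (Anonymous, 2026, Section B.5).

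### 4.1 Computing the optimal risk

(i) *Solve for the resolvent.* For $z>1$, let $g_A(z),g_B(z)$ be the unique negative solution of

$$g_A=\gamma\int a\,q_z(a)\,dH,\qquad g_B=\gamma\int(1-a)\,q_z(a)\,dH,\qquad \frac1{q_z(a)}=\frac{(1-z)a}{k_A}-\frac{z(1-a)}{k_B}, \tag{5}$$

where $k_A=1+(1-z)g_A$ and $k_B=1-zg_B$. For $\tau\ge0$, set

$$b(z)=\frac1{k_A}\int a^2q_z(a)\,dH_w,\qquad \psi_\tau(z)=\frac{b(z)+(1-\sigma^2+\tau)g_A}{k_A}. \tag{6}$$

The function $\psi_\tau$ is the Cauchy transform of a measure $\nu_\tau=\nu_0+\tau\lambda\,\mu(d\lambda)$ on $(0,1]$. This determines $\nu_0$ and $\mu$ there.

(ii) *Convert missing labels into noise.* Let $\kappa$ be the density of the absolutely continuous part of $\nu_0$ with respect to $\lambda\mu(d\lambda)$. Then $\tau_*$ is the unique solution $\tau\ge\sigma^2$ of

$$\Big(1-\frac{\sigma^2}{\tau}\Big)\Big(1-\int_{(0,1]}\frac{\kappa}{\kappa+\tau}\,d\mu\Big)=1-\varphi. \tag{7}$$

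(iii) *Optimize the filter.* For $z,\zeta>1$, define

$$\begin{aligned}\mathsf K_\tau(z,\zeta)={}&\int\frac{k_A(z)k_A(\zeta)\lambda+k_B(z)k_B(\zeta)(1-\lambda)}{(\lambda-z)(\lambda-\zeta)}\,\nu_\tau(d\lambda)\\&-g_A(z)b(\zeta)-b(z)g_A(\zeta)-(1-\sigma^2+\tau)g_A(z)g_A(\zeta).\end{aligned} \tag{8}$$

With the infimum over finitely many $z_i>1$ and real $c_i$,

$$\mathcal R_\infty(\tau)=\inf\Big\{1-2\sum_ic_ib(z_i)+\sum_{i,j}c_ic_j\mathsf K_\tau(z_i,z_j)\Big\}. \tag{9}$$

No spectral gap is required, and signal carried by outlying eigenvalues is included.

## 5 Conclusions and discussion

For exchangeable Gaussian pairs in the proportional regime, one small supervised representation asymptotically matches every equivariant procedure. Its risk is explicit, and missing labels act only through an effective noise level.

The result has three limits. It gives no convergence rate. The lower bound uses Gaussianity. It also does not apply to procedures that use the Euclidean metric, such as C-PCR with positive ridge penalties, which can do better when that metric is informative.

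## Supplementary material

**Guide to the proofs.** We exhibit a coefficient whose risk gradient is asymptotically orthogonal to every equivariant procedure.

(i) Section A introduces canonical coordinates and a limiting Hilbert space.

(ii) Section B computes the best fully labeled filter and shows that its gradient vanishes on outlying eigenvalues.

(iii) Section C constructs the surrogate responses.

(iv) Section D proves the identity that controls competitors on the rest of the spectrum.

(v) Section E combines these results.

## A Canonical coordinates and their limit

### A.1 Coordinates

By equivariance, take $\Sigma_{\rm tot}=I$. Then $A,B\succeq(\varepsilon/2)I$ and $|w|^2\le2/\varepsilon$. Let $S,D\in\mathbb R^{N\times p}$ have rows $s_i,d_i$, and put $W_A=S^{\rm T}S/N$ and $W_B=D^{\rm T}D/N$. Generate responses $y=Sw+\sigma\xi$ for all $N$ units. Only $Py$ is observed, where $P$ projects onto the first $n$ coordinates.

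Stack $S/\sqrt N$ above $D/\sqrt N$ to form $X$. Choose $Q$ uniformly among the orthonormal bases of the column space of $X$ whose top $N\times p$ block $Q_1$ makes $\Lambda=Q_1^{\rm T}Q_1$ diagonal with decreasing entries $\lambda_j$. Write $X=QK$ and $V=K^{-1}$. Then

$$V^{\rm T}\widehat\Sigma_{\rm tot}V=I,\qquad V^{\rm T}W_AV=\Lambda,$$

so the columns of $V$ are the PCA++ directions. Define

$$T_A=V^{\rm T}AV,\quad T_B=V^{\rm T}BV,\quad T=T_A+T_B,\quad M=T_A^{-1}-T_B^{-1},\quad \omega=Kw,\quad t=T_A\omega,$$

$$\bar\xi=\xi/\sqrt N,\quad \bar y=Q_1\omega+\sigma\bar\xi,\quad W=Q_1^{\rm T}PQ_1,\quad c=Q_1^{\rm T}P\bar y,\quad e=c-W\omega=\sigma Q_1^{\rm T}P\bar\xi .$$

The coefficient $Vv$ has conditional risk

$$1-2v^{\rm T}t+v^{\rm T}Tv. \tag{10}$$

The space (3), computed from all $N$ units, is the image under $V$ of the span of products of fewer than $J$ factors $\Lambda,W$ applied to $c$.

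**Lemma A.1** (i) Given $Q$, the matrix $K$ has density proportional to

$$|\det K|^{2N-p}\exp\{-\tfrac N2\operatorname{tr}(\Lambda M)-\tfrac N2\operatorname{tr}T_B^{-1}\}.$$

(ii) Write $Q_1=U\Lambda^{1/2}$, with zero columns in $U$ where $\lambda_j=0$. Given $(\Lambda,K)$, the other columns form a uniformly distributed orthonormal frame.

(iii) For some $C_0=C_0(\varepsilon)$, the event $\mathcal G=\{\|K\|,\|K^{-1}\|\le C_0\}$ fails with probability exponentially small in $N$.

*Proof.* By the linear Blaschke–Petkantschin formula, Lebesgue measure $dX$ factors into the uniform law of the column space and a multiple of $|\det K|^{2N-p}dK$. Multiplying by the Gaussian density gives (i). The law of $(Q_1,K)$ is invariant under left rotations of $Q_1$, which gives (ii).

For (iii), $\|X\|\le C$ outside an exponentially small event. For a fixed unit vector $u$, $\Pr(|Xu|\le2\rho)\le(C\rho)^{2N}$. A union bound over a $\rho/C$-net of the sphere shows that $\|X\|\le C$ and $\|K^{-1}\|>1/\rho$ hold together with probability at most $(C\rho)^{2N}(3C/\rho)^p$. Since $2N-p\ge\varepsilon N$, this is exponentially small for small $\rho$. □

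All expectations below are restricted to $\mathcal G$. This event is invariant under $K\mapsto OK$ for orthogonal $O$.

### A.2 The limiting space

A *word* is a linear combination of finite products of $Q_1,Q_1^{\rm T},P,T_A^{\pm1},T_B^{\pm1}$, with matching dimensions, applied to $\omega$ or $\bar\xi$. These matrices are bounded on $\mathcal G$, so words have bounded moments of all orders.

Since $VV^{\rm T}=\widehat\Sigma_{\rm tot}^{-1}$ and $K=V^{\rm T}\widehat\Sigma_{\rm tot}$, an inner product of words is a rational function of $(S,D,\xi)$. On $\mathcal G\cap\{|\bar\xi|\le2\}$ it has Lipschitz constant $O(N^{-1/2})$. Gaussian concentration, applied to a Lipschitz extension, makes its fluctuations vanish. The same holds for traces of matrix products divided by $N$.

Pass to a subsequence along which all these quantities converge. Completing the words in the limiting inner product gives separable Hilbert spaces $\mathcal H$, for words in $\mathbb R^p$, and $\mathcal H'$, for words in $\mathbb R^N$. The matrices act as bounded operators, for which we keep the same symbols. The operator $T$ is bounded below. Our final limits do not depend on the subsequence, so we may pass to further subsequences freely.

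Let $\mu,\mu_A,\mu_B$ be the limits of

$$N^{-1}\sum_j\delta_{\lambda_j},\qquad N^{-1}\sum_j(T_A)_{jj}\delta_{\lambda_j},\qquad N^{-1}\sum_j(T_B)_{jj}\delta_{\lambda_j}.$$

They are within constant multiples of one another. Put $\mu_T=\mu_A+\mu_B$. The matrix $L=Q_1Q_1^{\rm T}$ has a limiting spectral distribution $\mu_L$, which equals $\mu$ on $(0,1]$ and has its remaining mass at zero.

We use the following notation and facts.

- $E_I$ is the spectral projection of $\Lambda$ on $I$. We set $\nu_{u,u'}(I)=\langle u,E_Iu'\rangle$ and $\nu_u=\nu_{u,u}$. The closed span of $\{\Lambda^ku\}$ is $\operatorname{cyc}(u)$.
- $\mathcal H_a=\{u:\nu_u\ll\mu\}$. By separability, the projection onto $\mathcal H_a^\perp$ is $E_{\mathsf S}$ for one $\mu$-null set $\mathsf S$.
- $(u\,|\,u')$ is the density of the $\mu$-absolutely continuous part of $\nu_{u,u'}$. It is a continuous bilinear map into $L^1(\mu)$. Put $\vartheta=(\omega\,|\,\omega)$.
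- We use only intervals whose endpoints in $(0,1)$ avoid the countably many atoms of $\mu$ and eigenvalues of $\Lambda$ on $\mathcal H$. For these, polynomial approximation and weak convergence of spectral measures show that finite-sample expressions containing $E_I$ converge to their counterparts in $\mathcal H$.
- Any sequence $\Phi$ of random vectors in $\mathbb R^p$ with bounded second moment defines an element of $\mathcal H$, again written $\Phi$, through $\langle\Phi,u\rangle=\lim\mathbb E[\Phi^{\rm T}u]$ along a subsequence.

Because $\xi$ is independent of the views and $W\preceq I$,

$$\nu_e\le\sigma^2\mu,\qquad \nu_{e,\omega}=\nu_{e,t}=0. \tag{11}$$

## B Filters with complete labels

For $\tau\ge0$ and $\zeta>1$, let

$$c_\tau=\Lambda\omega+\sqrt\tau\,Q_1^{\rm T}\bar\xi,\qquad v_\zeta=(\Lambda-\zeta)^{-1}c_\tau .$$

The spectral measure of $c_\tau$ is $\lambda^2\nu_\omega+\tau\lambda\mu$, and the vectors $v_\zeta$ span a dense subspace of $\operatorname{cyc}(c_\tau)$.

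In this section $g_A=\mathcal C[\mu_A]$ and $g_B=\mathcal C[\mu_B]$, with $k_A,k_B$ defined from them as in Section 4.1. Write $\Lambda_A=\Lambda$ and $\Lambda_B=I-\Lambda$. Set

$$\omega^A=\omega^B=\omega,\qquad v_\zeta^A=\frac{v_\zeta+g_A(\zeta)\omega}{k_A(\zeta)},\qquad v_\zeta^B=\frac{v_\zeta}{k_B(\zeta)} .$$

**Lemma B.1 (Resolvent identities)** Let $z>1$ or $\operatorname{Im}z>0$. Then (5) holds, $\mathcal C[\lambda\mu]=g_A/k_A$, and $\mathcal C[\nu_t]=\int a^2q_z\,dH_w$.

Moreover, let $\iota\in\{A,B\}$, $v\in\{\omega,v_\zeta\}$ and $\ell\in\{t,c_\tau,\Lambda_\iota v,T_\iota v^\iota\}$. There is a bounded real function $j$, independent of $z$, such that

$$k_\iota(z)\langle\ell,(\Lambda-z)^{-1}\Lambda_\iota v\rangle=\langle\ell,(\Lambda-z)^{-1}T_\iota v^\iota\rangle+\mathcal C[j\mu](z). \tag{12}$$

The last term vanishes for $\ell=t$. For $\ell=c_\tau$, it equals $g_A(z)\langle c_\tau,v\rangle$ if $\iota=A$ and vanishes if $\iota=B$.

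*Proof.* Return to the original coordinates, writing $\beta=Vv$, $\ell=V^{\rm T}\ell^\circ$ and

$$G=G(z)=\{(1-z)W_A-zW_B\}^{-1}=V(\Lambda-z)^{-1}V^{\rm T}.$$

Gaussian integration by parts gives

$$\mathbb E[\ell^{\circ\rm T}GW_A\beta]=\frac1N\sum_i\mathbb E\operatorname{div}_{s_i}\{AG\ell^\circ\,(s_i^{\rm T}\beta)\}+o(1).$$

Here the indicator of $\mathcal G$ is replaced by a Lipschitz cutoff in the extreme singular values of $X$, at exponentially small cost. The derivative has three parts.

1. Differentiating $s_i^{\rm T}\beta$ gives $\ell^{\circ\rm T}GA\beta^A$, where $\beta^A=N^{-1}\sum_i\nabla_{s_i}(s_i^{\rm T}\beta)$.
2. Differentiating $G$ gives $-(1-z)N^{-1}\operatorname{tr}(AG)\,\ell^{\circ\rm T}GW_A\beta+O(N^{-1})$.
3. The Jacobian $\partial\ell^\circ/\partial s_i$ is a finite sum of terms $N^{-1}(\alpha_iY+Ys_iu^{\rm T})$. Here $Y$, $u$ and $\alpha/\sqrt N$ are real, do not depend on $z$, and are bounded as words are. Each term contributes $(\alpha^{\rm T}S\beta/N)\,N^{-1}\operatorname{tr}(GYA)+O(N^{-1})$. Since $\operatorname{tr}(GYA)=\sum_j(V^{\rm T}YAV)_{jj}/(\lambda_j-z)$, the limit has the form $\mathcal C[j\mu](z)$.

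The calculation in the variables $d_i$ is the same, with $(A,1-z)$ replaced by $(B,-z)$.

First take $\ell^\circ$ and $\beta$ to be arbitrary deterministic unit vectors. The errors are uniform, so

$$\|\mathbb E\,G(k_AW_A-A)\|\to0,\qquad \|\mathbb E\,G(k_BW_B-B)\|\to0 .$$

The numbers $k_A/(1-z)$ and $-k_B/z$ both have positive imaginary part if $\operatorname{Im}z>0$, and both are negative if $z>1$. So $q_z$ is bounded, and the definition of $G$ yields $\|\mathbb EG-q_z(A)\|\to0$. Traces and the quadratic form at $Aw$ give the first three claims.

If $v=\omega$, then $\beta=\beta^A=w$. If $v=v_\zeta$, then $\beta=G(\zeta)S^{\rm T}y^\tau/N$ with $y^\tau=Sw+\sqrt\tau\xi$, and

$$\frac{\partial\beta}{\partial s_i}=\frac{G(\zeta)}N\Big[\{y_i^\tau-(1-\zeta)s_i^{\rm T}\beta\}I+s_i\{w-(1-\zeta)\beta\}^{\rm T}\Big].$$

Up to vanishing errors, and with all functions evaluated at $\zeta$,

$$\beta^A=\beta+\{w-(1-\zeta)\beta\}g_A/k_A=(\beta+g_Aw)/k_A .$$

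Likewise $\beta^B=\beta(1+\zeta g_B/k_B)=\beta/k_B$. This proves (12).

For $\ell=t$, the vector $\ell^\circ=Aw$ is deterministic. For $\ell=c_\tau$, the vector $\ell^\circ=S^{\rm T}y^\tau/N$ does not involve $D$, and part 3 has one term, with $Y=I$ and $\alpha=y^\tau$. □

**Lemma B.2 (Risk formula)** The negative solution of (5) is unique, the spectral measure of $c_\tau$ is $\nu_\tau$, and

$$\mathcal R_\infty(\tau)=\min_{v\in\operatorname{cyc}(c_\tau)}\{1-2\langle v,t\rangle+\langle v,Tv\rangle\}. \tag{13}$$

*Proof.* For $z>1$, write (5) as $h=\Gamma(h)$ with $h=(-g_A,-g_B)$. The map $\Gamma$ is increasing, and $\Gamma(\rho h)<\rho\Gamma(h)$ for $\rho>1$. If two positive solutions had largest coordinate ratio $\rho>1$, then $h=\Gamma(h)\le\Gamma(\rho h')<\rho h'$, a contradiction.

Apply (12) with $\iota=A$ and $v=\omega$. The choice $\ell=t$ gives $\langle v_z,t\rangle=b(z)$. The choice $\ell=c_\tau$ gives

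$$k_A\langle v_z,\Lambda\omega\rangle=b(z)+(1-\sigma^2)g_A,$$

because $\langle\Lambda\omega,\omega\rangle=\lim w^{\rm T}Aw=1-\sigma^2$. Adding the noise contribution $\tau\mathcal C[\lambda\mu]$ shows that $\langle v_z,c_\tau\rangle=\psi_\tau(z)$.

Now take $v=v_\zeta$ and $\ell=c_\tau$. The two cases of (12) read

$$\langle v_z,T_Av_\zeta\rangle=k_A(z)k_A(\zeta)\langle v_z,\Lambda v_\zeta\rangle-g_A(\zeta)b(z)-g_A(z)k_A(\zeta)\psi_\tau(\zeta),$$

$$\langle v_z,T_Bv_\zeta\rangle=k_B(z)k_B(\zeta)\langle v_z,(I-\Lambda)v_\zeta\rangle .$$

Their sum is (8). The density of the span of the $v_\zeta$ gives (13). □

In particular, $\kappa(\lambda)=\lambda\vartheta(\lambda)$. We set $\kappa(0)=0$.

**Lemma B.3 (No gradient on outliers)** The measure $\mu$ has a locally bounded density on $(0,1)$. If $v$ attains the minimum in (13), then $Tv-t\in\mathcal H_a$.

*Proof. Bounded transforms.* Put $\alpha_A=(1-z)/k_A$ and $\alpha_B=-z/k_B$. Equation (5) gives $\alpha_Ag_A+\alpha_Bg_B=\gamma$. Suppose $z$ tends to a point of $(0,1)$ from the upper half-plane and $|g_A|\to\infty$. Then $\alpha_A\to0$. By (5), also $\alpha_B\to0$, since otherwise $q_z$ would be bounded along a subsequence. Hence

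$$\alpha_Ag_A=1-\frac{\alpha_A}{1-z}\to1,\qquad \alpha_Bg_B=1+\frac{\alpha_B}z\to1,$$

contradicting $\gamma<2$. The same argument applies to $g_B$. Both transforms are therefore bounded near compact subsets of $(0,1)$, which proves the first claim.

*A cyclic approximation.* In (12), write $u_1=\Lambda_\iota v$, $u_2=T_\iota v^\iota$ and $k=k_\iota(z)$. Let $u^\perp$ be the part of $u_2$ orthogonal to $\operatorname{cyc}(u_1)$. We claim that $u^\perp\in\mathcal H_a$.

Let $j_1,j_2$ correspond to $\ell=u_1,u_2$. For $z=\lambda+i\eta$ with $\lambda$ in a compact subinterval of $(0,1)$, (12) gives

$$\begin{aligned}\operatorname{Im}\mathcal C[\nu_{u^\perp}](z)&\le\eta\|(\Lambda-z)^{-1}(u_2-ku_1)\|^2=\operatorname{Im}\{\bar k\,\mathcal C[j_1\mu]-\mathcal C[j_2\mu]\}(z)\\&\le C\{\operatorname{Im}\mathcal C[\mu](z)+\eta\}\{1+|\mathcal C[j_1\mu](z)|\}.\end{aligned}$$

We used that $k$ is bounded and $|\operatorname{Im}k|\le C\{\operatorname{Im}\mathcal C[\mu]+\eta\}$.

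Since $j_1\mu$ has a locally bounded density, its Cauchy transform is locally bounded in $L^2(d\lambda)$ uniformly in $\eta$. So $\nu_{u^\perp}$ has a Lebesgue density on $(0,1)$. The transform also has finite boundary values almost everywhere. Letting $\eta\downarrow0$ shows that the density of $\nu_{u^\perp}$ vanishes almost everywhere where that of $\mu$ does.

It remains to consider an endpoint that is not an atom of $\mu$. Take $\iota=A$; the other case is symmetric. At $z=i\eta$, the inner product on the left of (12) is bounded and $zk_A\to0$. Multiplying (12) by $z$ gives $E_{\{0\}}u_2=0$. At $z=1+i\eta$, we have $k_A\to1$. Multiplying by $1-z$ gives $E_{\{1\}}u_2=E_{\{1\}}u_1$. In either case $u^\perp$ has no mass at the endpoint. This proves the claim.

*Conclusion.* Since $Q_1^{\rm T}\bar\xi\in\mathcal H_a$, we have $E_{\mathsf S}\Lambda\omega=E_{\mathsf S}c_\tau$. The claim for $\iota=A$ and $\omega$ gives $E_{\mathsf S}t\in\operatorname{cyc}(c_\tau)$. The claim for $v_\zeta$ then gives $E_{\mathsf S}Tv_\zeta\in\operatorname{cyc}(c_\tau)$. For the minimizer $v$, the vector $r=Tv-t$ thus satisfies $E_{\mathsf S}r\in\operatorname{cyc}(c_\tau)$. But $r$ is orthogonal to that space, so $\|E_{\mathsf S}r\|^2=\langle E_{\mathsf S}r,r\rangle=0$. □

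## C Surrogate responses

Let $\mathcal K\subset\mathcal H$ be the closed span of products of $\Lambda,W$ applied to $c$. Put $P^\circ=P-\varphi I$. Call a matrix product, a word, or a limit of words *$P$-free* if it is formed without $P$. Write $\overline{\operatorname{tr}}$ for the limit of $N^{-1}\operatorname{tr}$.

**Lemma C.1 (Subsampling noise)** Let $u\in\mathcal H'$ be $P$-free, and let $Y$ be a bounded Borel function of $L$ with $\int Yd\mu_L=0$. Put $u_k=(P^\circ Y)^kP^\circ u$. Each $u_k$ is orthogonal to all $P$-free vectors. For every $P$-free $N\times N$ product $Z$,

$$\langle u_k,Zu_l\rangle=\mathbf 1\{k=l\}\,\overline{\operatorname{tr}}Z\,\|u\|^2\{\varphi(1-\varphi)\}^{k+1}\Big(\int Y^2d\mu_L\Big)^k .$$

*Proof.* By bounded strong approximation, we may take $u$ to be a word and $Y$ a polynomial. The law of $(Q_1,K,\xi)$ is invariant under a common left rotation of $Q_1$ and $\xi$. We may therefore treat $P$ as an independent uniform projection of rank $n$.

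We show by induction that $u_k=c_kg_k/\sqrt N+o_{\Pr}(1)$, where the $g_k$ are standard Gaussian vectors independent of each other and of $(Q_1,K,\xi)$. If some $c_k$ is zero, all later vectors vanish, so assume otherwise.

Condition on $(Q_1,K,\xi)$ and on the previous inputs and outputs of $P^\circ$. They span a $P$-invariant space of bounded dimension, and $P$ is uniform on its complement. By the induction hypothesis and $\int Yd\mu_L=0$, these vectors and the next input are asymptotically mutually orthogonal. The input therefore lies in the complement up to $o_{\Pr}(1)$.

For a unit vector $u'$ in the complement, $u'^{\rm T}Pu'\to\varphi$. The part of $Pu'$ orthogonal to $u'$ has squared length tending to $\varphi(1-\varphi)$ and a uniform direction in a space of bounded codimension. That direction can be coupled with a new $g_k/\sqrt N$. This completes the induction and identifies $c_k^2$. The lemma follows from concentration of Gaussian linear and quadratic forms. □

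**Lemma C.2 (Surrogates)** Equation (7) has a unique solution $\tau=\tau_*\ge\sigma^2$. There is $c_*\in\mathcal K$ with the following properties.

(i) Replacing $c_\tau$ by $c_*$ preserves all inner products among products of $\Lambda,T_A,T_B$ applied to $c_\tau$ and $\omega$.

(ii) There is $\theta\in\operatorname{cyc}(c_*)$ such that $\widehat e=c-W\theta$ lies in $\operatorname{cyc}(c_*)\cap\mathcal H_a$ and

$$(\Phi\,|\,\theta)=\sigma^{-2}\vartheta\,(\Phi\,|\,\widehat e)\qquad\text{for all }\Phi\in\mathcal H. \tag{14}$$

*Proof.* Equation (7) says that

$$\int\frac{\tau-\sigma^2}{\kappa+\tau}\,d\mu_L=1-\varphi .$$

The left side increases continuously and strictly from 0 to 1, so the solution exists and is unique.

Let $R=0$ on $\mathsf S\setminus\{0\}$ and $R=1/(\kappa+\tau)$ elsewhere. We also write $R$ for $R(L)$. Put $m=\int Rd\mu_L$, $m_2=\int R^2d\mu_L$ and $\tau'=\tau-\sigma^2$, so that $\tau'm=1-\varphi$. Define

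$$\Psi=\frac{P^\circ(R-m)}{m\varphi},\qquad \widehat y=\frac1\varphi\sum_{k\ge0}\Psi^kP\bar y .$$

Write $P\bar y/\varphi=\bar y+P^\circ\bar y/\varphi$. By Lemma C.1, the squared norms in each of the two resulting series decay with ratio

$$\frac{(1-\varphi)(m_2-m^2)}{\varphi m^2}=1-\frac{m-\tau'm_2}{\varphi m}<1,$$

because $\tau R\le1$. Thus the series converges, and

$$\widehat y=\bar y+y',\qquad y'=\frac1{m\varphi}\sum_{k\ge0}\Psi^kP^\circ R\bar y .$$

The spectral measure of $\bar y$ under $L$ is $\lambda\nu_\omega+\sigma^2\mu_L$. Hence $\|R\bar y\|^2=\int(\kappa+\sigma^2)R^2d\mu_L=m-\tau'm_2$. Summing the geometric series gives

$$\langle y',Zy'\rangle=\frac{1-\varphi}m\,\overline{\operatorname{tr}}Z=\tau'\,\overline{\operatorname{tr}}Z$$

for $P$-free $Z$. Also $y'$ is orthogonal to all $P$-free vectors.

Set $c_*=Q_1^{\rm T}\widehat y=\Lambda\omega+Q_1^{\rm T}(\sigma\bar\xi+y')$. Since $\sigma^2+\tau'=\tau$, property (i) follows. The vector $\widehat y$ is a limit of polynomials in $P,L$ applied to $P\bar y$. Multiplying such a polynomial by $Q_1^{\rm T}$ gives a polynomial in $\Lambda,W$ applied to $c$. So $c_*\in\mathcal K$.

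For (ii), put $h=R\widehat y$ and $u=h-my'$. The series for $y'$ gives $m\varphi y'=P^\circ u$. Therefore

$$h=Pu/\varphi,\qquad \tau'h-y'=(I-P)u/m,\qquad P(\tau h-y')=\sigma^2h. \tag{15}$$

Let $\theta=\chi(\Lambda)c_*$, where $\chi=(1-\tau R)/\lambda$ on $(0,1]$ and $\chi(0)=0$. On $(0,1]$, this function equals $\vartheta R$ off $\mathsf S$ and $1/\lambda$ on $\mathsf S$. So $\int\chi^2d\nu_\tau\le\|\omega\|^2$, and $\theta$ is well defined.

We have $Q_1\theta=\widehat y-\tau h$. By (15),

$$\widehat e=Q_1^{\rm T}P(\bar y-Q_1\theta)=\sigma^2Q_1^{\rm T}h=\sigma^2R(\Lambda)c_* .$$

Since $c_*$ has no mass at zero, $\widehat e\in\mathcal H_a$. Comparing the multipliers $\chi$ and $\sigma^2R$ gives (14). □

Finally, $\int\kappa\,d\mu_L\le\langle\Lambda\omega,\omega\rangle=1-\sigma^2$. Jensen's inequality gives

$$1/(1+\tau')\le m\le1/\tau, \tag{16}$$

with strict inequality on the left unless $\kappa=1-\sigma^2$ $\mu_L$-almost everywhere. Together with $\tau'm=1-\varphi$, this proves the bounds on $\tau_*$ stated in Section 4.

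## D A local identity for arbitrary competitors

For an interval $I$, let $\mathsf b=\{j:\lambda_j\in I\}$. Let $\Omega_{ij}$ have entry $1$ at $(i,j)$ and $-1$ at $(j,i)$, with $\Omega_{ii}=0$. Write $[\Lambda,M]=\Lambda M-M\Lambda$.

Along the rotation $K\mapsto\exp(\rho\Omega_{ij})K$, the derivatives of $\omega,t,T,M$ at $\rho=0$ are

$$\Omega_{ij}\omega,\qquad \Omega_{ij}t,\qquad [\Omega_{ij},T],\qquad [\Omega_{ij},M].$$

The logarithm of the density in Lemma A.1(i) has derivative $-N[\Lambda,M]_{ij}$.

**Lemma D.1 (The local commutator is negligible)** Let $\mathcal I_\delta$ be a family of disjoint intervals of length $\delta$ in $(0,1)$. For all $u,u'\in\mathcal H$, as $\delta\to0$,

$$\frac1\delta\sum_{I\in\mathcal I_\delta}\big|\langle u',E_I[\Lambda,M]E_Iu\rangle\big|\to0 .$$

*Proof.* Since $\|E_I[\Lambda,M]E_I\|\le\delta\|M\|$, the expression is at most $\|M\|\|u\|\|u'\|$. It suffices to treat words.

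Form $\bar u,\bar u'$ by replacing each $Q_1=U\Lambda^{1/2}$ with $U\bar\Lambda^{1/2}$, where $\bar\Lambda$ rounds the eigenvalues in each $I$ to its midpoint. This changes the words by $O(\sqrt\delta)$ in $L^2$, uniformly in $N$.

Condition on $\Lambda$ and $\xi$, and rotate $(K,U)$ to $(OK,UO^{\rm T})$ with $O$ acting on the coordinates in $\mathsf b$. The law of $U$ is invariant, and the rounded words become $O\bar u$ and $O\bar u'$. Integration by parts on the rotation group gives

$$N\,\mathbb E\sum_{i,j\in\mathsf b}\bar u_i'[\Lambda,M]_{ij}\bar u_j=\mathbb E\sum_{i\ne j\in\mathsf b}(\bar u_j'\bar u_j-\bar u_i'\bar u_i)=0 .$$

So each summand vanishes for the rounded words. By Cauchy–Schwarz, the expression in the lemma is $O(\sqrt\delta)$. □

We next rotate $K$ while holding the invariant data $(Q,Py)$ fixed. Write $\partial_{ij}$ for the corresponding derivative. Call a sequence $\Phi=\Phi(Q,Py,K)$ *admissible* if it satisfies three conditions: it has bounded second moment; for each $N$ it is smooth in $K$, with value and derivative polynomially bounded in $Py$; and for every interval,

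$$\mathbb E\sum_{j\in\mathsf b}\Big(\sum_{i\in\mathsf b}\partial_{ij}\Phi_i\Big)^2=o(N^2). \tag{17}$$

Polynomials in $\Lambda,W$ applied to $c$ are admissible, because their derivatives vanish.

**Lemma D.2 (Local identity)** Let $\Phi$ lie in the closed span of the admissible elements of $\mathcal H$. Let $v\in\mathcal K$ and $r=Tv-t$. Then, $\mu$-almost everywhere,

$$(\Phi\,|\,\omega)=\sigma^{-2}\vartheta\,(\Phi\,|\,e), \tag{18}$$

$$(\Phi\,|\,r)=\frac{d\mu_T}{d\mu}(\Phi\,|\,v)+\sigma^{-2}\big\{(\omega\,|\,r)(\Phi\,|\,e)-(e\,|\,r)(\Phi\,|\,\omega)\big\}. \tag{19}$$

*Proof.* By continuity, take $\Phi$ admissible and $v$ a polynomial in $\Lambda,W$ applied to $c$. Given $Q$, the joint density of $(K,Py)$ is the density in Lemma A.1(i) times a constant multiple of $\exp\{-N|P(\bar y-Q_1\omega)|^2/(2\sigma^2)\}$. Its logarithmic derivative is

$$\mathsf s_{ij}=-N[\Lambda,M]_{ij}+N\sigma^{-2}(e_i\omega_j-e_j\omega_i).$$

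Let $u=r$, or let $u=\omega$ and put $v=0$. In both cases $\partial_{ij}u=\Omega_{ij}u-T\Omega_{ij}v$. For $i\in\mathsf b$,

$$\sum_{j\in\mathsf b}\partial_{ij}u_j=-(|\mathsf b|-1)u_i+\operatorname{tr}(E_IT)v_i-(TE_Iv)_i .$$

Rotations preserve Lebesgue measure and $\mathcal G$, so

$$\mathbb E\sum_{i,j\in\mathsf b}\{\partial_{ij}(\Phi_iu_j)+\Phi_iu_j\mathsf s_{ij}\}=0 .$$

Divide by $N$ and let $N\to\infty$. The derivatives of $\Phi$ disappear by (17). The scalar factors that do not involve $\Phi$ concentrate. We obtain

$$\begin{aligned}\mu(I)\nu_{\Phi,u}(I)={}&\mu_T(I)\nu_{\Phi,v}(I)+\sigma^{-2}\{\nu_{\omega,u}(I)\nu_{\Phi,e}(I)-\nu_{e,u}(I)\nu_{\Phi,\omega}(I)\}\\&-\langle\Phi,E_I[\Lambda,M]E_Iu\rangle .\end{aligned} \tag{20}$$

Apply this to the cells of a grid of mesh $\delta$ contained in $(0,1)$. Divide by $\delta^2$ and regard each term as a step function of $\lambda$. By Lemma D.1, the last term tends to zero in $L^1(d\lambda)$, hence almost everywhere along a subsequence. By Lebesgue's differentiation theorem, the other terms converge to products of Lebesgue densities. Dividing by the squared density of $\mu$, which exists by Lemma B.3, proves (19) on $(0,1)$. With (11), it also proves (18) there.

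If $\mu$ has an atom at 0 or 1, use $I=[0,\delta]$ or $[1-\delta,1]$ in (20). The commutator term is $O(\delta)$, and letting $\delta\to0$ gives both identities at the atom. □

Now let $f$ be a sequence of equivariant procedures, each bounded, with $\mathbb Ef^2$ bounded in $N$. Applying $V^{\rm T}$ to all views shows that $f$ is a function of $(Q,Py)$ and $\widetilde x=V^{\rm T}x_{\rm te}$. Given the training data, $\widetilde x\sim N(0,T)$. The linear part of $f$ has coefficient

$$F=\mathbb E[f\,T^{-1}\widetilde x\mid Q,Py,K].$$

For nonlinear $f$, this coefficient depends on $K$, which the procedure does not know. The next lemma shows that the dependence is harmless.

**Lemma D.3 (Nonlinear procedures are admissible)** For every product $Y$ of $\Lambda$ and $W$, the sequence $YF$ is admissible.

*Proof.* Let $\phi_T$ be the $N(0,T)$ density and $\|f\|_T$ the norm in $L^2(\phi_T)$. Then $F=-\int f\,\nabla\phi_T$ and $|F|\le C\|f\|_T$.

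The derivative of $\phi_T$ with respect to $T$ is $\frac12\nabla^2\phi_T$. Hence the derivative of $F$ along a generator $\Omega$ is the contraction of $\frac12[\Omega,T]$ with the tensor

$$\mathcal T=-\int f\,\nabla^3\phi_T .$$

Bessel's inequality for third-order Hermite polynomials gives $\|\mathcal T\|_F\le\sqrt6\,\|K\|^3\|f\|_T$.

For a unit vector $u$, put $\Omega^i=\sum_{j\in\mathsf b}u_j\Omega_{ij}$, so that $\|\Omega^i\|_F\le2$. By Cauchy–Schwarz,

$$\Big|\sum_{i,j\in\mathsf b}u_j\,\partial_{ij}(YF)_i\Big|\le\|Y\|\,\|\mathcal T\|_F\Big(\sum_{i\in\mathsf b}\|[\Omega^i,T]\|_F^2\Big)^{1/2}\le C\sqrt p\,\|f\|_T .$$

The left side of (17) is therefore $O(N)$. □

## E Proofs of the main results

*Proof of Theorem 4.1.* Let $v_*$ minimize $1-2\langle v,t\rangle+\langle v,Tv\rangle$ over $\operatorname{cyc}(c_*)$, and put $r=Tv_*-t$. Lemmas B.2, B.3 and C.2(i) give

$$r\perp\operatorname{cyc}(c_*),\qquad r\in\mathcal H_a,\qquad 1-\langle v_*,Tv_*\rangle=\mathcal R_\infty(\tau_*). \tag{21}$$

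*Upper bound.* Removing $n_0=o(N)$ units leaves the limiting parameters unchanged, so Sections A–C apply to the remaining sample. Since $v_*\in\mathcal K$, it is approximated by fixed polynomials in $\Lambda,W$ applied to $c$. Their coefficients belong to $\mathcal U_J$ for large $J$, and their risks (10) converge in probability. As $\mathcal R(\mathcal U_J)\le1$ always,

$$\limsup\mathbb E\,\mathcal R(\mathcal U_J)\le\mathcal R_\infty(\tau_*).$$

Given $\mathcal U_J$, the reserved units follow a Gaussian linear model with $q<2^J$ covariates and noise variance $\mathcal R(\mathcal U_J)$. By the inverse Wishart mean, least squares has risk $\mathcal R(\mathcal U_J)\{1+q/(n_0-q-1)\}$. Hence $\limsup\mathcal R(\widehat f_J)\le\mathcal R_\infty(\tau_*)$.

*Lower bound.* Take equivariant procedures $f$ with risk $\mathcal R_{\rm eq}+o(1)$. Clipping them at $\pm N$ adds $o(1)$ to the risk, and $\mathbb Ef^2$ is bounded because $\mathcal R_{\rm eq}\le1$.

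Let $\mathcal K'$ be the closed span of products of $\Lambda,W$ applied to $c$ or $F$. By Lemma D.3, identities (18) and (19) hold for every $\Phi\in\mathcal K'$. The orthogonal projection $\Pi$ onto $\mathcal K'$ commutes with $\Lambda$ and $W$.

We first identify $\Pi e$. Put

$$\omega'=\Pi\omega-\theta,\qquad e'=\Pi e-\widehat e=-W\omega' .$$

By (11) and Lemma C.2, $e'\in\mathcal K'\cap\mathcal H_a$. Subtracting (14) from (18), with $\Phi=e'$, gives

$$(e'\,|\,\omega')=\sigma^{-2}\vartheta\,(e'\,|\,e')\ge0 .$$

Integrating against $\mu$ yields $0\le\langle e',\omega'\rangle=-\langle W\omega',\omega'\rangle$. Since $W\succeq0$, we get $e'=0$. Thus $\Pi e=\widehat e\in\operatorname{cyc}(c_*)$.

Now take $\Phi=\Pi r$. It is orthogonal to $\operatorname{cyc}(c_*)$, so

$$(\Phi\,|\,v_*)=0,\qquad (\Phi\,|\,e)=(\Phi\,|\,\Pi e)=0 .$$

Then (18) gives $(\Phi\,|\,\omega)=0$, and (19) gives $(\Phi\,|\,r)=0$. As $r\in\mathcal H_a$,

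$$\|\Pi r\|^2=\int(\Phi\,|\,r)\,d\mu=0 .$$

In particular, $\langle F,r\rangle=0$.

Given the training data, $\mathbb E[y_{\rm te}\mid\widetilde x]=\widetilde x^{\rm T}T^{-1}t$. Projecting $f$ onto linear functions shows that its conditional risk is at least

$$1-2F^{\rm T}t+F^{\rm T}TF\ \ge\ 1+2F^{\rm T}(Tv-t)-v^{\rm T}Tv$$

for every word $v$. Take expectations on $\mathcal G$, let $N\to\infty$, and then let $v\to v_*$ in $\mathcal H$. By (21),

$$\liminf\mathcal R_{\rm eq}\ge1+2\langle F,r\rangle-\langle v_*,Tv_*\rangle=\mathcal R_\infty(\tau_*).$$

Since $\widehat f_J$ is equivariant, the two bounds prove (4). □

*Proof of Corollary 4.2.* If the first claim failed, some sequence of models would have $\mathcal R(\widehat f_J)-\mathcal R_{\rm eq}$ bounded away from zero. A subsequence satisfies Assumption 2.2, contradicting Theorem 4.1. If the second claim failed, for each $J$ we could choose such a model with $N\ge8^J$. This gives the same contradiction. □

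*Proof of Proposition 3.1.* For $\operatorname{Im}z>0$, we have $\operatorname{Im}q_z>0$. The bounded density of $H_w$ and Lemma B.1 give $\operatorname{Im}\mathcal C[\nu_t]\le C\operatorname{Im}g_A$. Hence $t\in\mathcal H_a$. Since $\sigma^2<1$, the measure $H_w$ is nonzero and $b(z)\ne0$ for $z>1$. So $\mathcal R_\infty(\tau)<1$ for every $\tau$, and $\lim\mathcal R_{\rm eq}<1$.

(i) In canonical coordinates, the subspace is a function of $Q$. Let $Y$ be the orthogonal projection onto it. On $\mathcal G$, (10) gives $\mathcal R(\mathcal U)\ge1-C|Yt|^2$.

The sequence $\Phi=Yt$ is admissible, because $\operatorname{tr}Y=o(N)$ and

$$\sum_{i\in\mathsf b}\partial_{ij}\Phi_i=\operatorname{tr}(E_IY)t_j-(YE_It)_j .$$

It is independent of $\xi$, so $(\Phi\,|\,e)=0$. Equation (19) with $v=0$, together with (11), gives $(\Phi\,|\,t)=0$. Therefore $\mathbb E|Yt|^2\to\langle\Phi,t\rangle=0$.

(ii) We have $c/\varphi=Q_1^{\rm T}(\bar y+P^\circ\bar y/\varphi)$ and $\|\bar y\|=1$. By Lemma C.1, this vector has the same inner products as $c_{\tau_0}$, in the sense of Lemma C.2(i). Every fixed continuous filter therefore has limiting risk at least $\mathcal R_\infty(\tau_0)$.

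Since $\gamma<1$, the function $\kappa$ vanishes on an atom of $\mu_L$. The left inequality in (16) is then strict, and $\varphi<1$ gives $\tau_*<\tau_0$.

Let $g(\Lambda)c_{\tau_0}$ attain $\mathcal R_\infty(\tau_0)$. The limiting risk of $g(\Lambda)c_\tau$ is affine in $\tau$, with slope $\int g^2\lambda\,d\mu_T$. Since $\mathcal R_\infty(\tau_0)<1$, we have $\langle g(\Lambda)\Lambda\omega,t\rangle\ne0$. As $t\in\mathcal H_a$, the slope is positive. Hence $\mathcal R_\infty(\tau_*)<\mathcal R_\infty(\tau_0)$, and half the difference serves as $\Delta$. □
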